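\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asmp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\title{Anderson-Type Extrapolation for Multi-Observation Inverse Optimal Transport: Active Constraints and Damping Thresholds}
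\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Li and Sun proved that Block Coordinate Descent with Anderson-type Extrapolation (BCDwAE) converges linearly for multi-observation inverse optimal transport. Their theorem needs a solution in the relative interior of the feasible set, and its damping and mixing parameters are exponentially small in the number of locations times the initial gap. We remove both restrictions for the same unsafeguarded iteration. With $n$ locations, $K$ observations and marginals bounded below by a multiple of $1/n$, every mixing parameter in $(0,1]$ is allowed, and the relative size of the extrapolation may be of order $1/(\sqrt{nK}\log n)$, whatever the starting point and the closed convex constraint. The objective values then always converge to the infimum. The convergence is uniformly linear exactly under quadratic growth, and we determine the local rate of every instance up to absolute constants. No guarantee that uses only the size of the extrapolation can improve our threshold by more than a logarithmic factor. Finally, we show that undamped extrapolation can fail for every regularization weight once the memory is at least two, and we give undamped schemes that converge.
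\end{abstract}

\section{Introduction}

Optimal transport computes a coupling of two distributions from a cost. Inverse Optimal Transport (IOT) starts from observed couplings, such as migration flows or matching data, and asks for a cost that explains them \cite{SW,DGS}. With entropic regularization, this is a convex problem in the cost and the dual potentials \cite{DGS,Ma}. Prior knowledge enters as a constraint on the cost, for example nonnegativity, the triangle inequalities, or membership in the cone of Euclidean distance matrices \cite{BLY}.

Two lines of algorithmic work are relevant here. The first alternates Sinkhorn updates with an update of the cost \cite{Ma,CDGS,BLY}. Carlier, Dupuy, Galichon and Sun \cite{CDGS} proved linear convergence of such a scheme for positive data, identifiable features and small steps, and \cite{BLSy} treats a martingale variant with an explicit step size. These methods decrease the objective at each iteration. The second line concerns Anderson acceleration \cite{And}, which has no such property. It can cycle or diverge on strongly convex problems \cite{MJ,QLD}, and global guarantees usually rely on a test that rejects bad steps \cite{ZOB,FZB,MJ,BL}. Wei, Bao and Liu \cite{WBL} replace the test by damping and regularization.

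Bao, Li and Sun \cite{BLS} combine the two lines in their BCDwAE algorithm for Multi-Observation IOT (M-IOT). Their main result \cite[Theorem 5.10]{BLS} gives Q-linear convergence of the objective values and R-linear convergence of the iterates, without a safeguard. It has two substantial restrictions. Some solution must lie in the relative interior of the feasible set, so binding inequality constraints are excluded. Moreover, the damping $\alpha$ and the mixing $\beta$ must be smaller than $e^{-nf_0}/2$, where $f_0$ is the initial gap (Remark~\ref{rem:old}). The first restriction comes from a real obstacle. At a binding constraint, the extrapolation can raise the objective to first order in the residual, while a sweep is only guaranteed to lower it to second order.

In this paper we remove both restrictions. First, Theorem~\ref{thm:main} proves convergence for every closed convex constraint, every starting point and every $\beta\in(0,1]$, under an explicit condition on the extrapolation that involves only the dimensions, the marginals and the step size. When a solution exists, the convergence is linear for all the constraints named above, and also under the relative-interior condition alone. Under the hypotheses of \cite{BLS}, Theorem~\ref{thm:Q} retains Q-linear convergence of the objective values with a polynomial threshold. Second, we show that our local rate is tight on every instance, and that our threshold is optimal up to a logarithm for corrections of a given relative size. Third, we study $\alpha=1$. The iteration converges with memory one and enough regularization, while with memory two or more no amount of regularization suffices in general. We restore convergence by changing the penalty, or by extrapolating at random times.

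The proof measures the objective along an auxiliary average of the unextrapolated points. This adapts the perturbed-iterate device of \cite{Mania,SCJ}. The main estimate is a global three-point inequality for the sweep, with absolute constants. It plays the role that \cite[Lemma 2.3]{BT} plays for a proximal gradient step, although our objective has no globally Lipschitz gradient.

\section{Notations and Preliminaries}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. Scalar functions act entrywise. For an array $Y=(Y^1,\dots,Y^K)$ of $n\times n$ matrices, $\row Y$ and $\col Y$ in $\R^{Kn}$ collect the row and column sums, and $\overline Y:=\sum_lY^l$. For $Y\ge0$ and $P>0$, let $\KL(Y\|P):=\sum(Y\log(Y/P)-Y+P)$. We put $(a\oplus b)_{ij}=a_i+b_j$ and $\cV:=\{a\oplus b:a,b\in\R^n\}$. The lineality space and the tangent cone of a closed convex set $\cC$ are $L_\cC$ and $T_\cC(\cdot)$.

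We use Hoffman's bound \cite{Hof} in the following form. If $\mathcal Q$ is a polyhedron, $A$ is linear and $z^*\in\mathcal Q$, then there is $c$ with $\dist(z,\{x\in\mathcal Q:Ax=Az^*\})\le c\|A(z-z^*)\|$ for all $z\in\mathcal Q$.

Let $\varphi(t):=e^{-t}-1+t$ and $h(t):=\min\{t^2,|t|\}$. The following inequalities are elementary:
\begin{equation}\label{eq:s1}
\varphi(t)\ge\tfrac14h(t),\qquad \varphi(t)\le t^2\ \text{ for }|t|\le1,\qquad \sum_ih(x_i)\ge h(\|x\|).
\end{equation}
With $y=e^{-t}$ we have $\varphi(t)=\int_1^y(x-1)x^{-1}dx$. This gives the first inequality below, which implies the other two:
\begin{equation}\label{eq:s2}
\frac{(y-1)^2}{2\max\{1,y\}}\le\varphi(t),\qquad (y-2)_+\le2\varphi(t),\qquad(\min\{y,2\}-1)^2\le4\varphi(t).
\end{equation}

\section{Problem Formulation}

In this section, we recall the model and the algorithm of \cite{BLS}. We set the entropic parameter $\gamma$ to $1$. The general case follows by dividing the variables, the constraint set, the objective and the step size by $\gamma$, which leaves $\alpha$, $\beta$ and $\delta$ unchanged.

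\subsection{The Optimization Problem}

Let $\hat X=(\hat X^1,\dots,\hat X^K)$ be the observed plans, with $\mu=\row\hat X$ and $\nu=\col\hat X$. For $z=(u,v,C)$ with $u,v\in\R^{Kn}$, define $(Az)^l:=u^l\oplus v^l-C$ and $X(z):=\exp(Az)$. Then $A^\top Y=(\row Y,\col Y,-\overline Y)$. The M-IOT problem is
\begin{equation}
J^*:=\inf_{z\in\cZ}J(z),\qquad J(z):=\sum_{l,i,j}X(z)^l_{ij}-\ip{\hat X}{Az},\qquad\cZ:=\R^{2Kn}\times\cC .
\end{equation}
Its solution set $\cZ^*$ may be empty. We write $f:=J-J^*$ for the gap.

\subsection{The BCDwAE Iteration}

One sweep from $z=(u,v,C)\in\cZ$ with step size $\eta$ computes
\begin{equation}\label{eq:sweep}
\begin{aligned}
p&=\log\mu-\log\row X(z), & z_u&=z+(p,0,0), & P&=X(z_u),\\
q&=\log\nu-\log\col P, & z_v&=z_u+(0,q,0), & Q&=X(z_v),\\
s&=\Proj_\cC\big(C-\eta\nabla_CJ(z_v)\big)-C,\quad & z^+&=z_v+(0,0,s).
\end{aligned}
\end{equation}
Thus $\row P=\mu$, $\col Q=\nu$, $P^l_{ij}=Q^l_{ij}e^{-q^l_j}$ and $\nabla_CJ(z_v)=\sum_l\hat X^l-\overline Q$. We call $z^+$ the base point and $r:=z^+-z=(p,q,s)$ the residual. An index $k$ marks the quantities computed from the iterate $z^k$.

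Let the columns of $Z^k$ and $R^k$ be the last $\min\{k,m\}$ differences $\Delta z^i=z^{i+1}-z^i$ and $\Delta r^i=r^{i+1}-r^i$. Given $z^0\in\cZ$, $\alpha_k\in[0,1]$ and $\delta_k>0$, BCDwAE sets
\begin{align}
\Gamma_k&\in\arg\min_\Gamma\ \|r^k-R^k\Gamma\|^2+\delta_k\|Z^k\Gamma\|^2,\label{eq:ls}\\
z^{k+1}&=\Proj_\cZ\big(z^k+\beta r^k-\alpha_k(Z^k+\beta R^k)\Gamma_k\big).\label{eq:aa}
\end{align}
The last term is absent for $k=0$. We define the \emph{correction} $\xi^k$ by
\begin{equation}\label{eq:iter}
z^{k+1}=z^k+\beta(r^k+\xi^k)\in\cZ .
\end{equation}
The following assumption is in force for the rest of the paper.

\begin{asmp}\label{as}
\leavevmode
\begin{enumerate}
\item[(1)] Each $\hat X^l$ is nonnegative, with total mass one and positive marginals.
\item[(2)] The set $\cC$ is nonempty, closed and convex.
\item[(3)] $0<\beta\le1$ and $0<\eta\le1/(2\|\bar\nu\|)$, where $\bar\nu:=\sum_l\nu^l\in\R^n$.
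\end{enumerate}
\end{asmp}

Since $\|\bar\nu\|\le K$, the step $\eta=1/(2K)$ is always allowed. This explicit range replaces the start-dependent range $\eta<2/L$ of \cite{BLS}; we do not claim that it always contains that range. We use the norm
\[
\|z\|_W^2:=\ip{\mu}{u^2}+\ip{\nu}{v^2}+\eta^{-1}\|C\|^2 .
\]
Let $\omega_-$ and $\omega_+$ be its smallest and largest weights. By (3), $\omega_-$ is the smallest entry of $\mu$ and $\nu$. Define
\begin{equation}\label{eq:theta}
\Lambda:=\log\frac1{\omega_-},\qquad H:=22(1+\Lambda),\qquad
\theta_*:=\frac1{48H\sqrt{\max\{nK,\ \omega_+/\omega_-\}}}.
\end{equation}
If $\omega_-$ is of order $1/n$ and $\eta=1/(2K)$, then $\theta_*$ is of order $1/(\sqrt{nK}\log n)$.

\begin{remark}\label{rem:old}
Let $f_0=f(z^0)$. The conditions of \cite[Theorem 5.10]{BLS} imply $\alpha,\beta<\kappa/(2L)$, and the contraction factor proved there is at least $1-\kappa^2/(2L^2)$. Here $\kappa$ is a strong convexity modulus of the $u$- and $v$-blocks and $L$ is a Lipschitz constant of $\nabla J$, both on a set containing $\{z\in\cZ:f(z)\le f_0\}$. Choose an entry $\mu^l_i\le1/n$, and lower the coordinate $u^l_i$ of a solution by $f_0/\mu^l_i$. The gap becomes $\mu_i^l\varphi(f_0/\mu_i^l)\le f_0$, and the second derivative in this coordinate is multiplied by $e^{-f_0/\mu^l_i}$. Hence $\kappa/L\le e^{-nf_0}$. That theorem therefore requires $\alpha,\beta<e^{-nf_0}/2$, and its factor is no better than $1-e^{-2nf_0}/2$.
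\end{remark}

\section{Growth around the Solution Set}

In this section, we identify constraints for which the gap controls the distance to $\cZ^*$. For $\tau\ge0$, let $\sigma(\tau)$ be the largest $\sigma\in[0,1]$ such that
\begin{equation}\label{eq:qg}
f(z)\ge\frac\sigma2\dist_W(z,\cZ^*)^2\qquad\text{for all }z\in\cZ\text{ with }f(z)\le\tau,
\end{equation}
and let $\sigma(\tau)=0$ if $\cZ^*=\emptyset$. We say that \emph{quadratic growth} holds if $\sigma(\tau)>0$ for some $\tau>0$.

\begin{lemma}\label{lem:level}
If $0<\tau'\le\tau$, then $\sigma(\tau')\ge\sigma(\tau)\ge\sigma(\tau')\tau'/\tau$.
\end{lemma}
\begin{proof}
The first inequality is clear. For the second, we may assume $\cZ^*\ne\emptyset$. Let $z\in\cZ$ satisfy $f(z)\le\tau$, let $x$ be its $W$-projection onto $\cZ^*$, and put $t=\tau'/\tau$. The point $x+t(z-x)$ has gap at most $tf(z)\le\tau'$ and distance $t\|z-x\|_W$ from $\cZ^*$. Apply \eqref{eq:qg} to it and divide by $t$.
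\end{proof}

\begin{proposition}\label{prop:growth}
Let $z^*=(u^*,v^*,C^*)\in\cZ^*$.
\begin{enumerate}
\item[(1)] If $\cC$ is polyhedral, or if $T_\cC(C^*)\cap\cV\subseteq L_\cC$, then quadratic growth holds.
\item[(2)] Suppose that $\cC=\mathcal P\cap\mathcal D$, where $\mathcal P$ is polyhedral, $\mathcal D$ is closed and convex, and $C^*\in\ri\mathcal D$. Then for each $\tau$ there is $c\ge1$ such that
\begin{equation}\label{eq:weak}
\dist_W(z,\cZ^*)^2\le c(1+\|z\|)^2f(z)\qquad\text{for all }z\in\cZ\text{ with }f(z)\le\tau .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
For every $z$,
\begin{equation}\label{eq:breg}
f(z)=\ip{\nabla J(z^*)}{z-z^*}+\ip{X(z^*)}{\varphi(-A(z-z^*))}.
\end{equation}
The first term is nonnegative on $\cZ$, and $X(z^*)>0$. By \eqref{eq:s1}, $\|A(z-z^*)\|^2$ is at most a constant times $f(z)$ on each sublevel set in $\cZ$. In particular, $\cZ^*=\{z\in\cZ:Az=Az^*\}$. The polyhedral case now follows from Hoffman's bound.

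For the other case of (1), let $\mathcal T=\R^{2Kn}\times T_\cC(C^*)$ and $\mathcal N=\{d\in\ker A:d_C\in L_\cC\}$. Since $Ad=0$ implies $d_C\in\cV$, we have $\mathcal T\cap\ker A\subseteq\mathcal N$. By compactness of the unit sphere, $\|d\|\le c\|Ad\|$ on the closed cone $\mathcal T\cap\mathcal N^\perp$ for some $c$. For $z\in\cZ$, the projection $d$ of $z-z^*$ onto $\mathcal N^\perp$ lies in this cone, and $z-d\in\cZ^*$. Hence $\dist(z,\cZ^*)\le c\|A(z-z^*)\|$.

For (2) we use an argument of Robinson \cite{Rob}. Let $\cZ_{\mathcal D}=\R^{2Kn}\times\mathcal D$. It contains a ball of some radius $\rho>0$ around $z^*$, relative to its affine hull. Let
\[
\mathcal M=\{x\in\aff\cZ_{\mathcal D}:x_C\in\mathcal P,\ Ax=Az^*\}.
\]
For $z\in\cZ$, Hoffman's bound gives $z'\in\mathcal M$ with $\epsilon:=\|z-z'\|\le c\|A(z-z^*)\|$. If $\epsilon=0$, then $z\in\cZ^*$. Otherwise $z'':=z^*+\rho(z'-z)/\epsilon$ lies in $\cZ_{\mathcal D}$, and
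\[
x:=\frac{\rho z+\epsilon z''}{\rho+\epsilon}=\frac{\rho z'+\epsilon z^*}{\rho+\epsilon}\in\cZ_{\mathcal D}\cap\mathcal M=\cZ^* .
\]
Since $\|z-x\|\le\epsilon(\|z-z^*\|+\rho)/\rho$, this proves \eqref{eq:weak}.
\end{proof}

\begin{remark}
Part (1) covers sign and box constraints, $\ell_1$ balls and the metric cone. It also covers every closed convex set of symmetric matrices with zero diagonal, because $0$ is the only such matrix in $\cV$. The relative-interior condition of \cite{BLS} is the case $\mathcal P=\R^{n\times n}$ of part (2).
\end{remark}

\section{Convergence Analysis of BCDwAE}

In this section, we first bound the corrections and the residuals. We then prove the three-point inequality and deduce the main theorem.

\subsection{Bounds on Corrections and Residuals}

The first lemma is a slight sharpening of \cite[Lemma 5.3]{BLS}; see also \cite{WBL}.

\begin{lemma}\label{lem:aa}
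The corrections of BCDwAE satisfy $\|\xi^k\|\le\alpha_k\big(1+\frac1{2\beta\sqrt{\delta_k}}\big)\|r^k\|$.
\end{lemma}
\begin{proof}
Let $a=Z^k\Gamma_k$ and $b=R^k\Gamma_k$. The normal equations give $\|b\|^2+\delta_k\|a\|^2=\ip b{r^k}$. Thus $\|b\|\le\|r^k\|$ and $\delta_k\|a\|^2\le\|b\|(\|r^k\|-\|b\|)\le\|r^k\|^2/4$. Since $z^k+\beta r^k\in\cZ$ and the projection is nonexpansive, $\beta\|\xi^k\|\le\alpha_k\|a+\beta b\|$.
\end{proof}

The matrices $\overline Q$ and $\sum_l\hat X^l$ are nonnegative with column sums $\bar\nu$. So both have norm at most $\|\bar\nu\|$, and $\|\nabla_CJ(z_v)\|\le\sqrt2\|\bar\nu\|$. Together with \eqref{eq:s1}, this shows that every sweep satisfies
\begin{equation}\label{eq:step}
\eta\|\overline Q\|\le\frac12,\qquad\|s\|\le\sqrt2\,\eta\|\bar\nu\|\le1,\qquad\ip{\overline Q}{\varphi(s)}\le\frac{\|s\|^2}{2\eta}.
\end{equation}

The next lemma shows that the residuals forget the starting point. It uses no information on the objective. Put $\tilde q(z):=\log\nu-\log\col X(z)$ and $N_k:=4\|p^k\|_\infty+\|\tilde q(z^k)\|_\infty$.

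\begin{lemma}\label{lem:loc}
Let \eqref{eq:iter} hold with $\|\xi^k\|\le\theta_*\|r^k\|$ for all $k$. Then there is a first index $k_0$ with $N_{k_0}\le H$, and $k_0\le\lceil4\beta^{-1}\log\max\{1,N_0\}\rceil$. For all $k\ge k_0$,
\[
\|r^k\|_\infty\le H,\qquad\|\xi^k\|\le\tfrac1{36}.
\]
If $z^0$ is the base point of some point of $\cZ$, then $k_0=0$.
\end{lemma}
\begin{proof}
Regard $p$ as a function of $z$. Its components are concave. If $Az'\ge Az-c$ entrywise, then $p(z')\le p(z)+c$, and the same holds for $\tilde q$. In particular, $\|q-\tilde q(z)\|_\infty\le\|p\|_\infty$. Each $P^l$ and $Q^l$ has mass one, so $q\ge-\Lambda$ and $p(z_v)\ge-\Lambda$.

Let $e_k=\Lambda+1+3\|\xi^k\|$. We have $p(z^k+\beta(p^k,0,0))=(1-\beta)p^k$ and $A((0,q^k,s^k)+\xi^k)\ge-e_k$. Hence $p^{k+1}\le(1-\beta)p^k+\beta e_k$. On the other hand, $z^{k+1}=(1-\beta)z^k+\beta(z^{k+}+\xi^k)$ and $p(z^{k+}+\xi^k)\ge-e_k$. Concavity gives $p^{k+1}\ge(1-\beta)p^k-\beta e_k$. Therefore
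\[
\|p^{k+1}\|_\infty\le(1-\beta)\|p^k\|_\infty+\beta e_k .
\]
Next, $\tilde q(z^k+\beta(0,q^k,0))=(1-\beta)\tilde q(z^k)+\beta(\tilde q(z^k)-q^k)$. The rest of the step changes each entry of $Az$ by at most $\beta(\|p^k\|_\infty+e_k)$, so
\[
\|\tilde q(z^{k+1})\|_\infty\le(1-\beta)\|\tilde q(z^k)\|_\infty+\beta(2\|p^k\|_\infty+e_k).
\]
The two estimates give $N_{k+1}\le(1-\beta/2)N_k+5\beta e_k$. We also have
\[
\|r^k\|_\infty\le\max\{N_k,1\},\qquad\|r^k\|\le\sqrt{nK}\,N_k+1,\qquad15\theta_*\sqrt{nK}\le\tfrac14 .
\]
It follows that
\[
N_{k+1}\le\Big(1-\frac\beta4\Big)N_k+\frac\beta4(20\Lambda+21)\le\Big(1-\frac\beta4\Big)N_k+\frac\beta4(H-1).
\]
So $N_k\le H-1+(1-\beta/4)^kN_0$, and the inequality $N_k\le H$ persists once it holds. In that case $\|\xi^k\|\le(H+1)/(48H)\le1/36$.

Finally, $q\ge-\Lambda$ gives $\row Q\ge e^{-\Lambda}\mu$. Thus $\|p(z_v)\|_\infty\le\Lambda$, and $\tilde q(z_v)=0$. Since $\|s\|\le1$, a base point has $N_0\le4\Lambda+5\le H$.
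\end{proof}

\subsection{A Three-Point Inequality}

We measure the progress of a sweep by $D:=D_u+D_v+D_C$, where
\[
D_u:=\tfrac14\ip\mu{h(p)},\qquad D_v:=\ip\nu{\varphi(q)}=J(z_u)-J(z_v),\qquad D_C:=\frac{\|s\|^2}{2\eta}.
\]
By \eqref{eq:s1},
\begin{equation}\label{eq:D}
D\ge\frac{\omega_-}4h(\|r\|),\qquad D\ge\frac{\|r\|_W^2}{4\max\{1,\|r\|_\infty\}}.
\end{equation}

\begin{lemma}\label{lem:three}
For every $z\in\cZ$ there are vectors $G$ and $G'$ of norm at most $4K$ such that, for all $x\in\cZ$ and all $d$,
\begin{align}
J(z^+)&\le J(x)-D+\ip G{z-x}, & \ip Gd&\le9\|d\|D+6\sqrt D\,\|d\|_W,\label{eq:I}\\
J(z^+)&\le J(x)+4D+\ip{G'}{z-x}, & \ip{G'}d&\le\sqrt{12D}\,\|d\|_W.\label{eq:II}
\end{align}
\end{lemma}
\begin{proof}
\textbf{Step 1: A family of inequalities.}
Let $x\in\cZ$, $d=z-x$ and $g=\nabla_CJ(z_v)$. By \eqref{eq:step},
\[
J(z^+)-J(z_v)=\ip gs+\ip{\overline Q}{\varphi(s)}\le\ip gs+D_C .
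\]
The optimality condition of the projection reads $\ip{g+s/\eta}{s+d_C}\le0$. Hence
\[
J(z^+)\le J(z_u)-D_v-D_C-\ip{g+s/\eta}{d_C}.
\]
For any array $Y\ge0$, the inequality $e^y\ge Y(1+y-\log Y)$, applied entrywise with $y=Ax$, gives
\[
J(z_u)\le J(x)+\KL(Y\|P)+\ip{Y-\hat X}{A(z_u-x)}.
\]
Adding these and using $z_u-x=d+(p,0,0)$, we obtain
\begin{equation}\label{eq:master}
J(z^+)\le J(x)-D_v-D_C+\KL(Y\|P)+\ip{\row Y-\mu}p+\ip{G_Y}{z-x},
\end{equation}
where $G_Y:=(\row Y-\mu,\ \col Y-\nu,\ \overline Q-\overline Y-s/\eta)$.

\textbf{Step 2: Proof of \eqref{eq:II}.}
Take $Y'=\min\{P,2Q\}$ and $G'=G_{Y'}$. Then $Y'^l_{ij}=Q^l_{ij}(1+\zeta^l_j)$ with $\zeta=\min\{e^{-q},2\}-1$. Let $b=\mu-\row Y'$, so that $0\le b\le\mu$. By \eqref{eq:s2},
\[
\ip\nu{\zeta^2}\le4D_v,\qquad\sum b=\sum(P-Y')=\ip\nu{(e^{-q}-2)_+}\le2D_v .
\]
Since $Y'\le P$, we have $\KL(Y'\|P)\le\sum(P-Y')\le2D_v$. Since $|p|\le1+h(p)$, we have $-\ip bp\le2D_v+4D_u$. So \eqref{eq:master} gives the first part of \eqref{eq:II}.

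By Cauchy--Schwarz in $l$ and \eqref{eq:step}, $\eta\|\overline Q-\overline{Y'}\|^2\le\ip\nu{\zeta^2}\le4D_v$. The squared dual $W$-norm of $G'$ is therefore
\[
\sum\frac{b^2}\mu+\ip\nu{\zeta^2}+\eta\Big\|\overline Q-\overline{Y'}-\frac s\eta\Big\|^2\le2D_v+4D_v+\big(2\sqrt{D_v}+\sqrt{2D_C}\big)^2\le12D .
\]

\textbf{Step 3: Proof of \eqref{eq:I}.}
Let $a=\frac12\operatorname{sign}(p)\min\{|p|,1\}$, $Y^l_{ij}=(1-a^l_i)P^l_{ij}$ and $G=G_Y$. From $\log(1-a)\le-a$ we get $\KL(Y\|P)\le\ip\mu{a^2}\le D_u$. Also $\ip{\row Y-\mu}p=-2D_u$. So \eqref{eq:master} gives the first part of \eqref{eq:I}.

Next, $G-G'=A^\top(Y-Y')$ and $Y-Y'=(1-a)(P-Y')-aY'$, where $a$ multiplies rows. The array $(1-a)(P-Y')$ is nonnegative with mass at most $3D_v$, and $\|Ad\|_\infty\le3\|d\|$ for every $d$. Moreover, $\row Y'\le\mu$, $\col Y'\le2\nu$ and $\overline{Y'}\le2/\eta$. These bounds give $\sum Y'a^2\le D_u$ and $\sum Y'(Ad)^2\le5\|d\|_W^2$. Thus
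\[
\ip{G-G'}d\le9\|d\|D+\sqrt{5D}\,\|d\|_W .
\]
The second part of \eqref{eq:I} follows because $\sqrt5+\sqrt{12}<6$.

It remains to bound the Euclidean norms. Each $Y^l$ is nonnegative with mass at most $3/2$, and $|\row Y-\mu|\le\mu$. The three blocks of $G$ therefore have norms at most $\sqrt K$, $\sqrt{13K}/2$ and $(\sqrt{13}/2+\sqrt2)K$. Hence $\|G\|\le4K$. The same argument applies to $G'$.
\end{proof}

Let $M:=144\max\{K,\omega_+\}$, and define the convex functions
\[
\Psi_1(d):=\begin{cases}36\|d\|_W^2,&\|d\|\le\frac1{36},\\+\infty,&\text{otherwise},\end{cases}
\qquad
\Psi_2(d):=\begin{cases}M\|d\|^2,&\|d\|\le1,\\M(2\|d\|-1),&\text{otherwise}.\end{cases}
\]
The second one is needed only in Theorem~\ref{thm:random}.

\begin{lemma}\label{lem:energy}
Let $\Psi\in\{\Psi_1,\Psi_2\}$, $z,w\in\cZ$ and $V:=f(w)+2\Psi(z-w)<\infty$. For all $x\in\cZ$ and $t\in[0,\frac1{40}]$,
\begin{equation}\label{eq:E1}
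f(z^+)+\tfrac14D\le(1-t)V+tf(x)+24t^2\|w-x\|_W^2 .
\end{equation}
If $f(w)\le\tau$, then
\begin{equation}\label{eq:E2}
f(z^+)+\tfrac14D\le\Big(1-\frac{\sigma(\tau)}{192}\Big)V .
\end{equation}
Finally, for any $\xi$, the points $z'=z+\beta(r+\xi)$ and $w'=(1-\beta)w+\beta z^+$ satisfy
\begin{equation}\label{eq:E3}
f(w')+2\Psi(z'-w')\le(1-\beta)V+\beta\big(f(z^+)+2\Psi(\xi)\big).
\end{equation}
\end{lemma}
\begin{proof}
Both $\ip Gd$ and $\ip{G'}d$ are at most $D/2+\Psi(d)$. For $\|d\|\le1/36$, this follows from Lemma~\ref{lem:three} and $6\sqrt D\|d\|_W\le D/4+36\|d\|_W^2$. For $\|d\|>1/36$, it follows from $4K\|d\|\le144Kh(\|d\|)\le\Psi(d)$.

Take $d=z-w$. Apply \eqref{eq:I} at $w$ with weight $1-t$, and \eqref{eq:II} at $x$ with weight $t$. This gives
\[
f(z^+)\le(1-t)f(w)+tf(x)+\Psi(d)-\big(\tfrac12-5t\big)D+t\sqrt{12D}\,\|w-x\|_W .
\]
The last term is at most $D/8+24t^2\|w-x\|_W^2$. Since $5t\le1/8$ and $\Psi(d)\le2(1-t)\Psi(d)$, we obtain \eqref{eq:E1}.

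If $\sigma(\tau)=0$, then \eqref{eq:E2} is the case $t=0$. Otherwise take $t=\sigma(\tau)/96$, let $x$ be the $W$-projection of $w$ onto $\cZ^*$, and use $\|w-x\|_W^2\le2V/\sigma(\tau)$. Inequality \eqref{eq:E3} follows from the convexity of $f$ and $\Psi$, because $z'-w'=(1-\beta)(z-w)+\beta\xi$.
\end{proof}

\subsection{Global and Linear Convergence}

We are ready for the main result. With $k_0$ from Lemma~\ref{lem:loc}, define for $k\ge k_0$
\[
w^{k_0}:=z^{k_0},\qquad w^{k+1}:=(1-\beta)w^k+\beta z^{k+},\qquad V_k:=f(w^k)+72\|z^k-w^k\|_W^2 .
\]
The algorithm does not compute these quantities. The new correction $\xi^k$ enters $V_{k+1}$ only through the quadratic term, which is why binding constraints cause no first-order loss.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds. Run BCDwAE from any $z^0\in\cZ$, with any memory, and with
\begin{equation}\label{eq:cond}
\alpha_k\Big(1+\frac1{2\beta\sqrt{\delta_k}}\Big)\le\theta_*\qquad\text{for all }k .
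\end{equation}
More generally, let $\{z^k\}$ be any sequence of the form \eqref{eq:iter} with $\|\xi^k\|\le\theta_*\|r^k\|$.
\begin{enumerate}
\item[(1)] For $k\ge k_0$ we have $f(z^{k+})\le V_k$. The sequence $V_k$ decreases to $0$, and $J(z^k)\to J^*$, even if $\cZ^*=\emptyset$.
\item[(2)] Suppose that quadratic growth holds, and let $\sigma=\sigma(f(z^{k_0}))>0$. Then
\[
V_{k+1}\le\Big(1-\frac{\beta\sigma}{192}\Big)V_k\qquad(k\ge k_0).
\]
Moreover, $z^k$ converges R-linearly to a point of $\cZ^*$, and $J(z^k)\to J^*$ R-linearly.
\item[(3)] Under the hypothesis of Proposition~\ref{prop:growth}(2), the conclusions of (2) hold with some $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: Decrease of the energy.}
Let $k\ge k_0$. By Lemma~\ref{lem:loc}, \eqref{eq:theta} and \eqref{eq:D},
\begin{equation}\label{eq:noise}
\omega_-\|r^k\|^2\le4HD_k,\qquad
\Psi_1(\xi^k)\le36\,\omega_+\theta_*^2\|r^k\|^2\le\frac{\omega_-\|r^k\|^2}{64H^2}\le\frac{D_k}{16}.
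\end{equation}
The vector $z^k-w^k$ is a convex combination of $0,\xi^{k_0},\dots,\xi^{k-1}$, so its norm is at most $1/36$. Hence $V_k=f(w^k)+2\Psi_1(z^k-w^k)$. Lemma~\ref{lem:energy} gives $f(z^{k+})+D_k/4\le V_k$. It also gives, for all $x\in\cZ$ and $t\in[0,\frac1{40}]$,
\begin{equation}\label{eq:dec}
V_k-V_{k+1}\ge\beta\Big(\frac{D_k}8+t\big(V_k-f(x)\big)-24t^2\|w^k-x\|_W^2\Big).
\end{equation}
With $t=0$, we see that $V_k$ is nonincreasing and $\beta\sum_{k\ge k_0}D_k\le8V_{k_0}$. In particular, $\sum_k\|r^k\|^2<\infty$.

\textbf{Step 2: Convergence of the values.}
Let $S_k:=1+\|z^{k_0}\|+2\sum_{j=k_0}^{k-1}\|r^j\|$. The point $w^k$ is a convex combination of $z^{k_0}$ and the base points $z^{j+}$ with $k_0\le j<k$. So $1+\|w^k\|\le S_k$, and $S_k^2=O(k)$ by Cauchy--Schwarz.

Suppose that $V_\infty:=\lim V_k>0$. Choose $x\in\cZ$ with $f(x)\le V_\infty/2$, and $c>0$ with $\|w^k-x\|_W^2\le c(k+1)$ for all $k\ge k_0$. In \eqref{eq:dec} take $t=\epsilon/(k+1)$, where $\epsilon=\min\{1/40,V_\infty/(96c)\}$. Then $V_k-V_{k+1}\ge\beta\epsilon V_\infty/(4(k+1))$, which is not summable. Hence $V_\infty=0$ and $f(z^{k+})\to0$.

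Since $e^y-\hat xy\ge e^y/2$ for $\hat x\in[0,1]$, the array $X(z)$ is bounded on sublevel sets of $J$. Thus $\nabla J$ is bounded within distance one of the base points. As $r^k\to0$, we get $J(z^k)\to J^*$. This proves (1).

\textbf{Step 3: Linear convergence.}
We have $f(w^k)\le V_{k_0}=f(z^{k_0})$. So \eqref{eq:E2}, \eqref{eq:E3} and \eqref{eq:noise} give the contraction in (2). Then $D_k\le4V_k$ decays geometrically. By \eqref{eq:D}, so do $\|r^k\|$ and $\|z^{k+1}-z^k\|$. Hence $z^k$ converges R-linearly to some $z^\infty\in\cZ$. Since $z^{k+}\to z^\infty$ and $f(z^{k+})\to0$, the limit is a solution. As $J$ is locally Lipschitz, the values converge R-linearly.

\textbf{Step 4: Proof of (3).}
By \eqref{eq:weak}, the $W$-projection $x$ of $w^k$ onto $\cZ^*$ satisfies $\|w^k-x\|_W^2\le cS_k^2V_k$. Take $t=1/(48cS_k^2)$ in \eqref{eq:dec}. With \eqref{eq:noise} and the arithmetic--geometric mean inequality, we find $c'>0$ such that
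\begin{equation}\label{eq:log}
V_k-V_{k+1}\ge\beta\Big(\frac{D_k}8+\frac{V_k}{96cS_k^2}\Big)\ge c'\,\frac{\|r^k\|\sqrt{V_k}}{S_k}.
\end{equation}
If $V_k=0$, then $r^k=0$. In all cases, therefore,
\[
\sqrt{V_k}-\sqrt{V_{k+1}}\ge\frac{c'\|r^k\|}{2S_k}=\frac{c'}4\,\frac{S_{k+1}-S_k}{S_k}\ge\frac{c'}4\log\frac{S_{k+1}}{S_k}.
\]
We telescope, as in the usual finite-length argument \cite{BNPS}, and conclude that $S_k$ is bounded. The first inequality in \eqref{eq:log} is then a contraction of $V_k$, and the rest follows as in Step 3.
\end{proof}

\begin{remark}
One plain sweep before the start gives $k_0=0$. Then $\sigma\ge\sigma(1)/\max\{1,f_0\}$ by Lemma~\ref{lem:level}, and $\beta=1$ is allowed. The rate thus deteriorates at most linearly with the initial gap, in contrast with Remark~\ref{rem:old}. Restarts of the memory are covered, since only the size of $\xi^k$ is used. Part (3) shows that under the relative-interior condition, the positivity and recession hypotheses of \cite{BLS} can be deleted.
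\end{remark}

In Theorem~\ref{thm:main}, the quantity that converges Q-linearly is $V_k$. The next result gives this property for $J(z^k)$ itself. Its two structural hypotheses follow from \cite[Assumption 5.1]{BLS}, the second by \cite[Theorem 5.7]{BLS}.

\begin{theorem}\label{thm:Q}
Let $f_0=f(z^0)$. Suppose that $\cZ^*\cap\ri\cZ\ne\emptyset$ and $\sigma:=\sigma(f_0)>0$. If \eqref{eq:cond} holds with $\omega_-\sqrt\sigma/(500(K+f_0))$ in place of $\theta_*$, then
\[
f(z^{k+1})\le\Big(1-\frac{\beta\sigma}{400}\Big)f(z^k)\qquad\text{for all }k\ge0,
\]
and $z^k$ converges R-linearly to a solution.
\end{theorem}
\begin{proof}
Assume inductively that $z=z^k$ satisfies $f(z)\le f_0$, and let $B=K+f_0$. Inequality \eqref{eq:I} with $x=z$ gives $f(z^+)+D\le f(z)$. By \eqref{eq:D} and $t^2\le h(t)\max\{1,h(t)\}$, we have $\|r\|^2\le16BD/\omega_-^2$. Hence $\epsilon:=\|A\xi\|_\infty$ satisfies
\[
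\epsilon^2\le3\|\xi\|^2\le\frac{\sigma D}{5000B}\le1 .
\]
Let $z^*\in\cZ^*\cap\ri\cZ$. The linear term in \eqref{eq:breg} vanishes on $\aff\cZ$, which contains $z^++\xi$. The array $X(z^*)$ has mass $K$. For scalars $y$ and $y'$ we have
\[
\varphi(-y-y')=\varphi(-y)+(e^y-1)(e^{y'}-1)+\varphi(-y'),\qquad|e^y-1|\le\varphi(-y)+\sqrt{2\varphi(-y)} .
\]
The inequality follows from $\varphi(-y)\ge y^2/2$ when $y\ge0$, and from \eqref{eq:s2} when $y<0$. Apply both relations entrywise with $y=A(z^+-z^*)$ and $y'=A\xi$. We obtain
\begin{align*}
f(z^++\xi)-f(z^+)&\le2\epsilon\big(f(z^+)+\sqrt{2Kf(z^+)}\big)+K\epsilon^2\le2\epsilon\sqrt{3Bf(z)}+B\epsilon^2\\
&\le\frac{\sigma f(z)}{400}+\frac{1201B\epsilon^2}\sigma\le\frac{\sigma f(z)}{400}+\frac D4 .
\end{align*}
Adding \eqref{eq:E2} with $w=z$ yields $f(z^++\xi)\le(1-\sigma/400)f(z)$. Since $z^{k+1}=(1-\beta)z+\beta(z^++\xi)$, convexity gives the contraction and closes the induction. As $D_k\le f(z^k)$, the iterates converge as in Step 3 above.
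\end{proof}

\section{Sharpness and Undamped Extrapolation}

In this section, we examine the growth condition, the rate and the threshold $\theta_*$. We then turn to $\alpha=1$.

\subsection{The Growth Condition and the Rate}

Fix a memory and parameters satisfying \eqref{eq:cond}. Let $T(\tau)\in\{0,1,\dots,\infty\}$ be the least number with the following property: every run with $f(z^0)\le\tau$ has $f(z^{k+})\le f(z^0)/2$ for some $k\le T(\tau)$. For the projected gradient method, the necessity of quadratic growth for linear convergence is known \cite{NNG}. The next theorem is a quantitative counterpart for BCDwAE.

\begin{theorem}\label{thm:tight}
For every instance and every $\tau\in(0,\omega_-/16]$,
\[
\frac1{520\,\sigma(\tau)}\le1+\beta T(\tau)\le\frac{140}{\sigma(\tau)} .
\]
In particular, $T(\tau)$ is finite if and only if quadratic growth holds.
\end{theorem}
\begin{proof}
Let $f_0=f(z^0)\le\tau$. Minimizing from $z^0$ in $u$ or in $v$ lowers $J$ by $\ip\mu{\varphi(p^0)}$ or $\ip\nu{\varphi(\tilde q(z^0))}$, so both numbers are at most $\tau$. By \eqref{eq:s1}, $N_0\le5$, and hence $k_0=0$. If $\sigma(\tau)>0$, Theorem~\ref{thm:main} gives $T(\tau)\le1+192\log2/(\beta\sigma(\tau))$. This proves the upper bound.

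Now let $T=T(\tau)<\infty$. Since $D_k\le4V_k\le\omega_-/4$, inequality \eqref{eq:D} gives $\|r^k\|\le1$ and $\|r^k\|_W\le2\sqrt{D_k}$. By \eqref{eq:noise}, $\|\xi^k\|_W\le\sqrt{D_k}$. Using $\beta\sum_jD_j\le8f_0$, we get for $k\le T$
\[
\|z^{k+}-z^0\|_W\le3\beta\sum_{j<k}\sqrt{D_j}+2\sqrt{D_k}\le3\sqrt{8\beta Tf_0}+4\sqrt{f_0}\le\sqrt{88(1+\beta T)f_0}.
\]
Restart from a base point whose gap is at most $f_0/2$, and repeat. The restart points form a Cauchy sequence whose limit is a solution. Summing the geometric series gives
\[
\dist_W(z^0,\cZ^*)^2\le\frac{88(1+\beta T)f_0}{(1-2^{-1/2})^2}\le1040(1+\beta T)f_0 .
\]
Since $z^0$ was arbitrary, the lower bound follows.
\end{proof}

\begin{remark}
Quadratic growth can fail for positive data and compact $\cC$. Take $K=1$, $n=2$ and
\begin{equation}\label{eq:E}
E=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.
\end{equation}
Let $\hat X=(\ones\ones^\top-\tanh(1)E)/4$ and $\cC=\{tE+c\ones\ones^\top:t^2+c^2\le1\}$. The only optimal cost is $E$, and it fits the data exactly. For $t=\sqrt{1-c^2}$, absorbing $c$ into $u$ gives a point with gap $O(c^4)$ whose distance to $\cZ^*$ is at least a constant times $|c|$.
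\end{remark}

\subsection{The Threshold}

The proof of Theorem~\ref{thm:main}, like that of \cite{BLS}, uses the extrapolation only through a bound on its size. The next proposition limits every argument of this kind. Its corrections are chosen adversarially; they are not those of \eqref{eq:ls}.

\begin{proposition}\label{prop:sharp}
For all $n\ge2$ and $K\ge1$ there is an instance with positive data, polyhedral $\cC$ and a solution in $\ri\cZ$, with the following two properties for $\beta=1$ and $\eta=1/(2K)$. First,
\[
\theta_*\ge\frac1{2112(1+\log2n)\sqrt{nK}} .
\]
Second, some sequence \eqref{eq:iter} with $\|\xi^k\|\le10\|r^k\|/\sqrt{(n-1)K}$ stays at a positive distance from $\cZ^*$.
\end{proposition}
\begin{proof}
Let every marginal equal $(\frac12,\frac1{2(n-1)},\dots,\frac1{2(n-1)})$, and let $\hat X^l=\mu^l(\nu^l)^\top$. Let $\cC=\{c\,e_1e_1^\top:|c|\le t\}$, where $e_1$ is the first unit vector and $0<t\le1/20$. The only optimal cost is $0$. The bound on $\theta_*$ follows from $\omega_+/\omega_-\le4nK$ and $\Lambda\le\log2n$.

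Take $z^0=(\log\mu,\log\nu,\pm t\,e_1e_1^\top)$ and $z^{k+1}=(u^{k+},v^{k+},\pm t\,e_1e_1^\top)$. Each time, choose the sign that gives the new point the larger residual. Clearly $\|\xi^k\|\le2t$.

Consider a point $(u^k,v^k,c\,e_1e_1^\top)$ with $|c|\le t$, and fix an observation. By \eqref{eq:sweep}, the share $\rho=e^{v_1}/\sum_je^{v_j}$ lies between $1/(1+e^t)$ and $1/(1+e^{-t})$. Put $y=1-\rho+\rho e^{-c}$. For $j\ge2$, the residual $q_j$ equals $-\log(1+1/y)$ plus a term independent of $c$. Thus
\[
-\frac{\partial q_j}{\partial c}=\frac{\rho e^{-c}}{y(y+1)}\ge\frac{0.46}{2.1}>\frac15 .
\]
The residuals for $c=t$ and $c=-t$ therefore differ by at least $2t/5$ in each of $(n-1)K$ coordinates. The larger one has norm at least $t\sqrt{(n-1)K}/5$, which proves the claim.
\end{proof}

\subsection{The Undamped Iteration}

Without regularization, Anderson acceleration can fail on strongly convex problems \cite{MJ,QLD}. One might expect a large $\delta$ to make damping unnecessary. This is false, because the penalty in \eqref{eq:ls} does not see the kernel of $Z^k$.

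\begin{proposition}\label{prop:fail}
Let $\alpha_k=1$, $\beta\in(0,1)$ and $\eta>0$. There are an instance with positive data and polyhedral $\cC$, and a starting point, such that $\cZ^*\ne\emptyset$ but BCDwAE converges to a point outside $\cZ^*$, for every $m\ge2$ and every constant $\delta>0$.
\end{proposition}
\begin{proof}
Take $K=1$, $n=2$, $E$ as in \eqref{eq:E}, and $\hat X=(\ones\ones^\top-E/2)/4$. Let $\cC=\{tE:|t|\le\epsilon\}$ with $\epsilon=\min\{1/4,\eta/32\}$. A sweep from $(u\ones,0,tE)$ gives $u^+=-\log(4\cosh t)$, $q=0$ and $\nabla_CJ(z_v)=(\tanh t-\frac12)E/4$. Since $t+\eta(\frac12-\tanh t)/4\ge\epsilon$, the new cost is $\epsilon E$. The point $(-\log(4\cosh\epsilon)\ones,0,\epsilon E)$ satisfies the optimality conditions.

Start from $t_0=-\beta\epsilon/(2-\beta)$ and $u_0=-\log(4\cosh t_0)$. The residual at $(u_0\ones,0,tE)$ is
\[
\big(\psi(t)\ones,\ 0,\ (\epsilon-t)E\big),\qquad\psi(t):=\log\cosh t_0-\log\cosh t .
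\]
We show by induction that $z^k=(u_0\ones,0,t_kE)$ with $t_0<t_1<\dots<t_k<\epsilon$. The first step gives $t_1=-t_0$, so $\psi(t_0)=\psi(t_1)=0$. For $k\ge1$, put $a=\sum_i\Gamma_i(t_{i+1}-t_i)$ and $b=\sum_i\Gamma_i(\psi(t_{i+1})-\psi(t_i))$. The objective in \eqref{eq:ls} is
\[
2(\psi(t_k)-b)^2+4(\epsilon-t_k+a)^2+4\delta a^2 .
\]
For $k=1$ the first term vanishes identically. For $k\ge2$ the map $\Gamma\mapsto(a,b)$ is onto $\R^2$, because three distinct points on the graph of the strictly concave function $\psi$ are not collinear. In both cases every minimizer has $b=\psi(t_k)$ and $a=-(\epsilon-t_k)/(1+\delta)$. By \eqref{eq:aa}, $u$ does not move, and
\[
\epsilon-t_{k+1}=\frac{(1-\beta)\delta}{1+\delta}(\epsilon-t_k).
\]
This closes the induction and shows that $t_k\to\epsilon$. Since $\psi(\epsilon)\ne0$, the limit has $\nabla_uJ\ne0$.
\end{proof}

In this example the costs do converge to the optimal cost. The potentials and the objective values have wrong limits, and the residuals do not tend to zero.

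We give two remedies. The first keeps only the diagonal of $(Z^k)^\top Z^k$ in the penalty. Penalties scaled by the sizes of the differences also appear in \cite{FZB}.

\begin{corollary}\label{cor:diag}
Replace $\|Z^k\Gamma\|^2$ in \eqref{eq:ls} by $\sum_i\|\Delta z^i\|^2\Gamma_i^2$, which changes nothing when $m=1$. If $\delta_k\ge72mnK/(\beta\theta_*)$, then the conclusions of Theorem~\ref{thm:main} hold for all $\alpha_k\in[0,1]$, including $\alpha_k=\beta=1$.
\end{corollary}
\begin{proof}
We first show that $r$ is Lipschitz on $\cZ$. Move $z$ along a segment at unit speed. The entries of $u^+$, $v^+$, $p$, $q$ and $\log Q$ then move at speeds at most $2$, $3$, $3$, $4$ and $6$. By \eqref{eq:step}, $\eta\overline Q$ moves at speed at most $3$, so $s$ is $5$-Lipschitz. Hence $r$ is $L_r$-Lipschitz with $L_r=8\sqrt{nK}$.

Let $\Upsilon^2=\sum_i\|\Delta z^i\|^2\Gamma_i^2$ at a minimizer $\Gamma$. Then $\|Z^k\Gamma\|\le\sqrt m\,\Upsilon$ and $\|R^k\Gamma\|\le L_r\sqrt m\,\Upsilon$. The normal equations give $\delta_k\Upsilon^2\le\ip{R^k\Gamma}{r^k}$, so $\Upsilon\le L_r\sqrt m\|r^k\|/\delta_k$. Therefore
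\[
\|\xi^k\|\le\frac{mL_r(1+\beta L_r)}{\beta\delta_k}\|r^k\|\le\theta_*\|r^k\| .\qedhere
\]
\end{proof}

The second remedy keeps \eqref{eq:ls}, allows every $m$ and $\delta$, and takes the undamped step only occasionally. It is a randomized form of the periodic extrapolation of \cite{PSP}. No step is tested or rejected, and the frequency does not depend on $\cC$, $\sigma$ or $z^0$.

\begin{theorem}\label{thm:random}
Suppose that quadratic growth holds. Let $m\ge1$ and $\delta_k=\delta>0$ be arbitrary, and put $\Theta=1+1/(2\beta\sqrt\delta)$. Let $\alpha_k\in\{0,1\}$ be independent, with
\[
\mathbb P(\alpha_k=1)\le\frac{\omega_-}{128M\Theta^2}.
\]
Then, from every $z^0\in\cZ$, BCDwAE converges R-linearly to a solution almost surely.
\end{theorem}
\begin{proof}
Start the sequence $w^k$ at $w^0=z^0$, and let $V_k=f(w^k)+2\Psi_2(z^k-w^k)$. If $\alpha_k=0$, then $\xi^k=0$. If $\alpha_k=1$, then Lemma~\ref{lem:aa} and \eqref{eq:D} give
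\[
\Psi_2(\xi^k)\le2M\Theta^2h(\|r^k\|)\le8M\Theta^2D_k/\omega_- .
\]
Let $\mathbb E_k$ denote expectation given $\alpha_0,\dots,\alpha_{k-1}$. Then $\mathbb E_k\Psi_2(\xi^k)\le D_k/16$, and Lemma~\ref{lem:energy} yields
\[
\mathbb E_kV_{k+1}\le\big(1-\beta\sigma(V_k)/192\big)V_k .
\]
Fix $\tau>V_0$. Let $\rho=1-\beta\sigma(\tau)/192<1$, and let $\Omega_k$ be the event that $V_0,\dots,V_k\le\tau$. By induction, $\mathbb E[V_k1_{\Omega_k}]\le\rho^kV_0$. So $\sum_k\rho^{-k/2}V_k1_{\Omega_k}$ has finite mean, and $V_k=O(\rho^{k/2})$ almost surely on $\bigcap_k\Omega_k$. By the maximal inequality for nonnegative supermartingales, this event has probability at least $1-V_0/\tau$. Letting $\tau\to\infty$, we see that $V_k$ decays geometrically almost surely. Since $f(z^{k+})+D_k/4\le V_k$ and $\|\xi^k\|\le\Theta\|r^k\|$, we conclude as in Step 3 of the proof of Theorem~\ref{thm:main}.
\end{proof}

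\section{Conclusion and Future Work}

We have shown that unsafeguarded BCDwAE needs neither a relative-interior solution nor exponentially small parameters. One explicit condition gives convergence for all closed convex constraints and all starting points. Under that condition, quadratic growth characterizes uniform linear convergence and determines the local rate up to absolute constants.

Three questions remain open. Proposition~\ref{prop:sharp} concerns arbitrary corrections, so the Anderson corrections themselves may tolerate a damping parameter $\alpha<1$ well above $\theta_*$. Proposition~\ref{prop:fail} needs $\beta<1$, so it does not decide the case $\alpha_k\equiv\beta=1$, $m\ge2$ with the penalty \eqref{eq:ls}. Finally, by Theorem~\ref{thm:tight}, parameters satisfying \eqref{eq:cond} give the same worst-case order of convergence as plain sweeps. A proof of a better order must therefore handle larger corrections.

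\begin{thebibliography}{99}
\bibitem{And} D. G. Anderson, \emph{Iterative procedures for nonlinear integral equations}, J. ACM, 12 (1965), pp. 547--560.
\bibitem{BLS} C. Bao, Z. Li, and D. Sun, \emph{Learning universal costs via multi-observation inverse optimal transport}, arXiv:2609.37291, 2026.
\bibitem{BLY} C. Bao, Z. Li, and Y. Yang, \emph{Well-posedness and efficient algorithms for inverse optimal transport with Bregman regularization}, Inverse Problems (2026); arXiv:2510.03803.
\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp. 183--202.
\bibitem{BL} W. Bian and Z. Li, \emph{A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems}, arXiv:2609.28950, 2026.
\bibitem{BLSy} G. Bifronte, A. Ley, and M. Sylvestre, \emph{On the linear convergence of SISTA for entropic martingale optimal transport}, arXiv:2610.26504, 2026.
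\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, \emph{From error bounds to the complexity of first-order descent methods for convex functions}, Math. Program., 165 (2017), pp. 471--507.
\bibitem{CDGS} G. Carlier, A. Dupuy, A. Galichon, and Y. Sun, \emph{SISTA: learning optimal transport costs under sparsity constraints}, Comm. Pure Appl. Math., 76 (2023), pp. 1659--1677.
\bibitem{DGS} A. Dupuy, A. Galichon, and Y. Sun, \emph{Estimating matching affinity matrices under low-rank constraints}, Inf. Inference, 8 (2019), pp. 677--689.
\bibitem{FZB} A. Fu, J. Zhang, and S. Boyd, \emph{Anderson accelerated Douglas--Rachford splitting}, SIAM J. Sci. Comput., 42 (2020), pp. A3560--A3583.
\bibitem{Hof} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263--265.
\bibitem{Ma} S. Ma, H. Sun, X. Ye, H. Zha, and H. Zhou, \emph{Learning cost functions for optimal transport}, arXiv:2002.09650, 2020.
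\bibitem{MJ} V. V. Mai and M. Johansson, \emph{Anderson acceleration of proximal gradient methods}, in International Conference on Machine Learning, 2020; arXiv:1910.08590.
\bibitem{Mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, \emph{Perturbed iterate analysis for asynchronous stochastic optimization}, SIAM J. Optim., 27 (2017), pp. 2202--2229.
\bibitem{NNG} I. Necoara, Yu. Nesterov, and F. Glineur, \emph{Linear convergence of first order methods for non-strongly convex optimization}, Math. Program., 175 (2019), pp. 69--107.
\bibitem{PSP} P. P. Pratapa, P. Suryanarayana, and J. E. Pask, \emph{Anderson acceleration of the Jacobi iterative method: An efficient alternative to Krylov methods for large, sparse linear systems}, J. Comput. Phys., 306 (2016), pp. 43--54.
\bibitem{QLD} T. Quartz, J. Liu, and H. De Sterck, \emph{On the global convergence of Anderson acceleration}, arXiv:2612.02735, 2026.
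\bibitem{Rob} S. M. Robinson, \emph{An application of error bounds for convex programming in a linear space}, SIAM J. Control, 13 (1975), pp. 271--273.
\bibitem{SCJ} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, \emph{Sparsified SGD with memory}, in Advances in Neural Information Processing Systems 31, 2018.
\bibitem{SW} A. M. Stuart and M.-T. Wolfram, \emph{Inverse optimal transport}, SIAM J. Appl. Math., 80 (2020), pp. 599--619.
\bibitem{WBL} F. Wei, C. Bao, and Y. Liu, \emph{Stochastic Anderson mixing for nonconvex stochastic optimization}, in Advances in Neural Information Processing Systems 34, 2021, pp. 22995--23008.
\bibitem{ZOB} J. Zhang, B. O'Donoghue, and S. Boyd, \emph{Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations}, SIAM J. Optim., 30 (2020), pp. 3170--3197.
\end{thebibliography}

\end{document}
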